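# Collective Circular Motion on Dense Circulant Graphs: Stable Unbalanced Formations and Balancing With Few Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian feedback laws for balanced circular motion are usually designed on circulant graphs, because there the global maxima of the phase potential are balanced. This paper asks whether such laws achieve balancing from almost every initial condition when nearly all communication links are present. In general they do not. We prove that a circulant graph on $N$ vertices with a Laplacian eigenvalue in $[N-1/1250,\,N)$ has a stable set of unbalanced formations. The interval widens in proportion to the overlap of the missing links. In particular, if $N\ge223a$ and each agent hears everyone except its $a\ge1$ nearest neighbors on either side, the centroid fails to come to rest for an open set of initial conditions. We then fix the number $\bar d$ of missing links per agent. For large $N$, all linearly stable formations are balanced if and only if the components of the complement graph belong to a finite list. For $\bar d\le3$, the list consists of the components with at most $2^{\bar d}$ vertices.

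## I. Introduction

In tasks such as enclosing a target or sampling a region, a group of vehicles is required to circle while its centroid stays fixed. For agents of equal speed this means that the heading vectors sum to zero, and the formation is then called balanced.

Earlier work in [2], [3] stabilizes balanced formations by maximizing a Laplacian phase potential. For the complete graph, every local maximum is balanced [2]. For a connected circulant graph, every global maximum is balanced [3]. Jain and Ghose [1] extend the design to second-order rotational dynamics, and their Theorems 1 and 3 assert convergence to a balanced state on every connected circulant graph. Their invariance argument gives convergence to critical points. It leaves open whether the other local maxima are balanced.

The literature on repulsive coupling mostly concerns the twisted states $\theta_k=2\pi qk/N$, $q\neq0$, which are balanced by symmetry. The ring is analyzed in [4], and general circulant graphs in [5]. The survey [6, Theorem 4.4] records local balancing for circulant graphs and almost global balancing for the complete graph. Closest to the present work, Girnyk, Hasler and Maistrenko [7] numerically found further, "multi-twisted" equilibria on rings with nonlocal repulsive coupling. Balancing on general graphs is possible if auxiliary variables are exchanged [8], and balanced states under attractive coupling are studied in [9].

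For synchronization, enough links always suffice. This was first proved in [10]. Minimum degree above $3N/4$ is enough [11], the threshold is strictly smaller [12], and a recent preprint identifies it as $0.6929\ldots$ [13]. It is natural to expect that a dense circulant graph also behaves like the complete graph for balancing.

The main contribution of this paper is to show that this expectation is false, and to determine what holds instead when few links are missing. Theorem 1 gives a spectral condition that forces stable unbalanced formations. It applies already when each agent misses two links, and also when it misses a small fixed fraction of them. Theorems 2 and 3 classify the large circulant graphs with a fixed number of missing links per agent. We are not aware of an earlier result of either kind.

The outline is as follows. Section II formulates the problem. Section III constructs the unbalanced formations. Section IV treats complements with many components, and Section V gives the classification. Section VI concludes the paper.

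## II. System Description and Problem Statement

### A. Agent Model

As in [1], the agents $k\in\mathbb Z_N$ obey

$$\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad \dot\omega_k=u_k .$$

They communicate over an undirected graph $\mathcal G$ with Laplacian $\mathcal L$ and phase potential $W_1=\frac12\langle e^{i\boldsymbol\theta},\mathcal Le^{i\boldsymbol\theta}\rangle$. The two balancing laws of [1] are

$$u_k=-K\Big(\omega_k-\Omega_d-\frac{\partial W_1}{\partial\theta_k}\Big),\tag{1}$$

$$u_k=-\kappa\rho_d(\omega_k-\Omega_d)+\Omega_d^2\Big(\kappa\langle r_k-c_d,e^{i\theta_k}\rangle+K\frac{\partial W_1}{\partial\theta_k}\Big).\tag{2}$$

Here $K,\kappa>0$ and $\rho_d=\Omega_d^{-1}>0$. Law (1) is for individual circles, and law (2) is for a common circle with center $c_d$.

### B. Notations

We write $\langle a,b\rangle=\operatorname{Re}(a^*b)$, $z_k=e^{i\theta_k}$ and $M=\sum_kz_k$. The centroid has velocity $p_\theta=M/N$, and $\boldsymbol\theta$ is *balanced* if $M=0$. A point is *weakly stable* for a function if the gradient vanishes there and the Hessian is positive semidefinite.

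### C. Representation of the Missing Links

Let $\mathcal H$ be the complement of $\mathcal G$. Maximizing $W_1$ is the same as minimizing

$$F=\frac{N^2}{2}-W_1=\frac12|M|^2+\sum_{\{k,l\}\in\mathcal H}\big(1-\cos(\theta_k-\theta_l)\big).\tag{3}$$

The missing links therefore act as attractive couplings. Since $F$ is invariant under common rotations, we may assume $M=-h$ with $h\ge0$. The term $\frac12|M|^2$ then has gradient $(h\sin\theta_k)_k$ and Hessian

$$v\mapsto h\sum_kv_k^2\cos\theta_k+\Big|\sum_kv_kz_k\Big|^2.\tag{4}$$

If $\mathcal G$ is circulant, then $\mathcal H$ joins $k$ to $k+s$ for $s$ in a set $S=-S\subset\mathbb Z_N\setminus\{0\}$. Put $\bar d=|S|$. Let $\Gamma$ be the subgroup generated by $S$, and let $n=|\Gamma|$. The components of $\mathcal H$ are the $m=N/n$ cosets of $\Gamma$, and each is a copy of one connected circulant graph $\mathcal H_0$.

A nontrivial character $\chi$ of $\mathbb Z_N$ is an eigenvector of $\mathcal L$ with eigenvalue $N-\lambda$, where

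$$\lambda=\sum_{s\in S}\big(1-\operatorname{Re}\chi(s)\big).$$

For $S\ne\emptyset$, define the *overlap* $\nu$ by

$$S_0=S\cup\{0\},\qquad T_s=\{t\in S_0:t+s\in S_0\},\qquad \nu=\min_{s\in S}|T_s| .$$

Since $0,-s\in T_s$, we always have $\nu\ge2$.

### D. Balancing Graphs and Traps

We call $\mathcal G$ *balancing* if every weakly stable point of $F$ is balanced. A *trap* is a nonempty compact set $Z\subset\mathbb T^N$ with two properties. It contains no balanced point, and for some constant $F_*$ we have $F\ge F_*$ on a neighborhood of $Z$, with equality exactly on $Z$.

**Lemma 1.**

(a) If $\mathcal G$ is balancing, then under (1), $p_\theta(t)\to0$ for almost every initial condition.

(b) If $\mathcal G$ has a trap, it is not balancing. Under either (1) or (2), with any positive gains, a nonempty open set of initial conditions gives $\inf_{t\ge0}|p_\theta(t)|>0$.

*Proof.* Put $w=\boldsymbol\omega-\Omega_d\mathbf 1$. The Lyapunov functions of [1] are, up to constants,

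$$V_1=KF+\tfrac12\|w\|^2,\qquad V_2=\rho_dKF+\tfrac{\rho_d^3}{2}\|w\|^2+\tfrac\kappa2\sum_k|r_k-c_d+i\rho_dz_k|^2 .$$

They satisfy $\dot V_1=-K\|w\|^2$ under (1) and $\dot V_2=-\kappa\rho_d^4\|w\|^2$ under (2).

(b) Points of $Z$ are unbalanced local minima of $F$. Choose a small compact neighborhood $U$ of $Z$ on which $p_\theta\neq0$ and on whose boundary $F\ge F_*+\beta$, with $\beta>0$. Start with $\boldsymbol\theta$ in the interior of $U$ and with $V_1<K(F_*+\beta)$, respectively $V_2<\rho_dK(F_*+\beta)$. These conditions define a nonempty open set, and $\boldsymbol\theta(t)$ never reaches $\partial U$.

(a) In the frame rotating at rate $\Omega_d$, the closed loop is $\dot{\boldsymbol\theta}=w$, $\dot w=-Kw-K\nabla F$. We use the argument of [14]. Put $R=\|w\|+\|\nabla F\|$. For small $\varepsilon>0$, the analytic function $V_1+\varepsilon\langle w,\nabla F\rangle$ has time derivative at most $-cR^2$, with $c>0$. Its gradient and the speed of the trajectory are $O(R)$. By the Łojasiewicz inequality, every trajectory converges to one equilibrium.

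At an unbalanced equilibrium, $\nabla^2F$ has an eigenvalue $-\beta<0$. The linearization then has the positive root of $x^2+Kx-K\beta$ as an eigenvalue. By the center-stable manifold theorem [15], the trajectories that stay near such an equilibrium lie in a submanifold of positive codimension. Countably many such neighborhoods cover the unbalanced equilibria, so the initial conditions converging to them form a null set. ∎

## III. Unbalanced Formations on Dense Graphs

The construction is suggested by Euler's elastica. If $\mathcal H$ is a long cycle, regard the $z_k$ as the edges of a polygon. Then (3) is a bending energy plus a penalty on the gap between the endpoints. The figure-eight is a stable closed elastica [16], but a force is needed to keep it closed, and a penalty supplies force only when the gap is nonzero.

The proof does not use this picture. It combines an ordering constraint of the kind used in Aubry–Mather theory [17] with a discrete form of the two-point maximum principle [18].

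Throughout Sections III-A to III-C, $\mathcal G$ is circulant and $\chi$ is a character with

$$0<\lambda\le\nu/2500.\tag{5}$$

### A. A Modified Potential Function

Write $\chi(s)=e^{i\alpha_s}$ with $|\alpha_s|\le\pi$. For $t\in T_s$,

$$|\chi(s)-1|^2\le2|\chi(t+s)-1|^2+2|\chi(t)-1|^2.$$

Summing over $T_s$ gives $\nu|\chi(s)-1|^2\le8\lambda$. Hence $|\alpha_s|<0.06$ and $\alpha_{-s}=-\alpha_s$ for $s\in S$. Some $\alpha_s$ is nonzero, so $\chi(\Gamma)$ is the group of $\ell$-th roots of unity for some $\ell>100$.

Let $\epsilon_k=0$ for $k\in\Gamma$ and $\epsilon_k=1$ otherwise. We parametrize the headings by $\psi\in\mathbb R^N$ through $z_k=\chi(k)^{\epsilon_k}e^{i\psi_k}$. At $\psi=0$, the component $\Gamma$ is synchronized and all other components are twisted. For $s\in S$ and $j\ge0$, set

$$D^s_j(k)=j\epsilon_k\alpha_s+\psi_{k+js}-\psi_k,\qquad \delta_s(k)=D_1^s(k).$$

Then $z_{k+js}=z_ke^{iD^s_j(k)}$, and

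$$\delta_t(k+js)-\delta_t(k)=D_j^s(k+t)-D_j^s(k)\qquad(t\in S).\tag{6}$$

Let $\phi$ be the even $C^2$ function that equals $1-\cos x$ for $|x|\le\pi/3$ and has $\phi''=1/2$ elsewhere. It satisfies

$$\tfrac12\le\phi''\le1,\qquad \phi(x)\ge1-\cos x,\qquad x\phi'(x)\le2\phi(x).$$

The last inequality holds because $\phi'$ is concave on $[0,\infty)$. For each coset $C$ of $\Gamma$, define

$$E_C=\frac12\sum_{k\in C}\sum_{s\in S}\phi(\delta_s(k)),\qquad\text{and put}\qquad \Phi=\frac12|M|^2+\sum_CE_C .$$

Thus $\Phi=F$ whenever all $|\delta_s(k)|\le\pi/3$. We minimize $\Phi$ over the polyhedron

$$\mathcal K=\{\psi: D^s_{12}(k)\le2\pi\ \text{ for all }k\in\mathbb Z_N,\ s\in S\}.$$

Both $\Phi$ and $\mathcal K$ are invariant under adding $2\pi$ to $\psi$ on one coset, and $\phi(x)\ge x^2/4$. Hence minimizers exist, and they form a compact set modulo these shifts.

**Lemma 2.** Every minimizer lies in the interior of $\mathcal K$ and has $M\ne0$.

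*Proof.* The vector $Y=-\nabla\Phi$ has entries

$$Y_k=\sum_{t\in S}\phi'(\delta_t(k))-\langle M,iz_k\rangle.$$

Suppose that $D^s_{12}(k)=2\pi$, and put $l=k+12s$. Then $z_l=z_k$. By (6) and the constraints at $k+t$, we have $\delta_t(l)\le\delta_t(k)$ for all $t\in S$. Hence $Y_l\le Y_k$.

This holds for every active constraint, so $Y$ is a feasible direction. The derivative of $\Phi$ along $Y$ is $-\|Y\|^2$, and minimality forces $Y=0$.

If a constraint is active as above, then $Y_l=Y_k$. Since $\phi'$ is strictly increasing, $D^s_{12}(k+t)=2\pi$ for all $t\in S$. By connectedness, $D^s_{12}=2\pi$ on the whole coset. Its average over the coset is $12\epsilon_k\alpha_s<2\pi$, a contradiction.

Now suppose that $M=0$. Then $\psi$ is a critical point of each $E_C$. This function is strictly convex modulo constants, and $\psi=0$ is critical for it because $\alpha_{-s}=-\alpha_s$. So $\psi$ is constant on each coset. The headings on every coset other than $\Gamma$ then sum to zero, and $|M|=n$. This is a contradiction. ∎

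After adding a constant to $\psi$, a minimizer therefore satisfies $M=-h<0$ and

$$\sum_{s\in S}\phi'(\delta_s(k))=h\sin\theta_k\qquad\text{for all }k.\tag{7}$$

### B. Bounding the Linear Momentum

**Lemma 3.** Every minimizer has $h\le26\lambda$.

*Proof.* We first bound the energy. Let $\sigma(0),\dots,\sigma(\ell-1)$ list the even elements of $\{0,\dots,\ell-1\}$ in increasing order, followed by the odd ones in decreasing order. Cyclically consecutive terms differ by at most $2$.

Define a competitor by $\psi=0$ off $\Gamma$, and by $\psi_k=2\pi\sigma(j)/\ell$ when $k\in\Gamma$ and $\chi(k)=e^{2\pi ij/\ell}$. It has $M=0$ and $|\delta_s(k)|\le2|\alpha_s|$, so it lies in $\mathcal K$. Since $1-\cos2\alpha\le4(1-\cos\alpha)$, it has $E_\Gamma\le2n\lambda$.

On each coset $C\ne\Gamma$, the competitor attains the minimum of the convex function $E_C$, which is $n\lambda/2$. Comparison shows that every minimizer of $\Phi$ satisfies

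$$E_C\le\tfrac52n\lambda\qquad\text{for every coset }C.\tag{8}$$

Since $\sum_k\cos\theta_k=-h$, some coset $C$ has $c:=-\frac1n\sum_{k\in C}\cos\theta_k\ge0$. From here on, all sums are over the vertices or edges of $C$.

Put $b=\frac1n\sum\sin^2\theta_k$. Multiply (7) by $\sin\theta_k$ and sum by parts. Using $|\sin\theta_{k+s}-\sin\theta_k|\le|\delta_s(k)|$ and (8), we get

$$hb\le\frac1{2n}\sum_{k,s}\delta_s(k)\,\phi'(\delta_s(k))\le\frac{2E_C}{n}\le5\lambda.\tag{9}$$

Next consider the Hermitian form

$$B(v)=-h\sum_k|v_k|^2\cos\theta_k-\sum_{\{k,l\}}|v_k-v_l|^2 .$$

The Hessian of $\Phi$ is positive semidefinite and $\phi''\le1$. By (4), $B(v)\le|\sum v_kz_k|^2$ for real $v$. So $B\le0$ on a real subspace of codimension at most two.

Put $g_k=|1-z_k|/2\le1$. The form $v\mapsto B(gv)$ has at most two positive eigenvalues, each at most $h$. The nine vectors $\chi^j/\sqrt n$, $|j|\le4$, are orthonormal on $C$. Hence

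$$\frac1n\sum_{|j|\le4}B(g\chi^j)\le2h.\tag{10}$$

For an edge $\{k,l\}$ with $l=k+s$,

$$|g_k\chi^j(k)-g_l\chi^j(l)|^2=(g_k-g_l)^2+2g_kg_l(1-\cos j\alpha_s).$$

Since $g_k^2=(1-\cos\theta_k)/2$, the three contributions to $B(g\chi^j)$ satisfy

$$-\sum_kg_k^2\cos\theta_k=\tfrac n2(1-b+c),$$

$$\sum_{\{k,l\}}(g_k-g_l)^2\le\tfrac14\sum_{\{k,l\}}|z_k-z_l|^2\le\tfrac12E_C\le\tfrac54n\lambda,$$

$$\sum_{k,s}g_kg_{k+s}(1-\cos j\alpha_s)\le j^2\lambda\sum_kg_k^2=\tfrac n2j^2\lambda(1+c).$$

The mean of $j^2$ over $|j|\le4$ is $20/3$. Thus (10) gives

$$\tfrac h2(1-b+c)-\tfrac54\lambda-\tfrac{10}3\lambda(1+c)\le\tfrac29h .$$

Together with (9), this yields

$$\tfrac5{18}h+c\big(\tfrac h2-\tfrac{10}3\lambda\big)\le\tfrac{85}{12}\lambda .$$

Either $h<20\lambda/3$, or the term containing $c$ is nonnegative and $h\le25.5\lambda$. ∎

### C. Bounding the Phase Differences

**Lemma 4.** Every minimizer has $|\delta_s(k)|<\pi/3$ for all $k$ and $s$.

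*Proof.* Fix $s\in S$ and a coset $C$. Put $m_j=\max_{k\in C}D^s_j(k)$ and $d_j=m_j-m_{j-1}$, so that $m_0=0$.

For $j\ge1$, let $k$ attain $m_j$, and set

$$e_t=m_j-D_j^s(k+t)\ge0\qquad(t\in S_0).$$

Then $e_0=0$. By (6), $e_t=\delta_t(k)-\delta_t(k+js)$ for $t\in S$. Subtract (7) at $k+js$ from (7) at $k$. Since $\phi''\ge1/2$, we obtain

$$\sum_{t\in S_0}e_t\le4h.\tag{11}$$

For every $l\in C$,

$$D_j^s(l)+D_j^s(l+s)=D^s_{j+1}(l)+D^s_{j-1}(l+s)\le m_{j+1}+m_{j-1}.$$

Taking $l=k+t$ gives $e_t+e_{t+s}\ge d_j-d_{j+1}$ for $t\in T_s$. Sum this over $\nu$ elements of $T_s$, and note that each $e_t$ occurs at most twice. By (11), Lemma 3 and (5),

$$d_j-d_{j+1}\le8h/\nu\le0.0832 .$$

Consequently,

$$2\pi\ge m_{12}=\sum_{j=1}^{12}d_j\ge12d_1-66\cdot0.0832>12d_1-2\pi .$$

So $\max_C\delta_s=d_1<\pi/3$. The lower bound follows from $\delta_s(k)=-\delta_{-s}(k+s)$. ∎

### D. The Spectral Obstruction

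**Theorem 1.** Let $\mathcal G$ be a non-complete circulant graph on $N$ vertices with overlap $\nu$. Suppose that $\mathcal L$ has an eigenvalue $N-\lambda$ with $0<\lambda\le\nu/2500$. This holds in particular if $0<\lambda\le1/1250$. Then $\mathcal G$ has a trap, on which

$$0<|p_\theta|\le26\lambda/N .$$

If, in addition, $\mathcal H$ is connected and $N-\lambda$ is the largest eigenvalue of $\mathcal L$, then $|p_\theta|\ge\lambda/(2N)$ on this trap.

*Proof.* The eigenvalue is nonzero, so it belongs to a nontrivial character satisfying (5). Let $Z$ be the image in $\mathbb T^N$ of the set of minimizers of $\Phi$ on $\mathcal K$. This set is compact.

By Lemmas 2 and 4, each minimizer has a neighborhood inside $\mathcal K$ on which $\Phi=F$. The map $\psi\mapsto\boldsymbol\theta$ is open, and $M\ne0$ on $Z$, so $Z$ is a trap. Lemma 3 gives the upper bound.

In the last case, $\psi$ is a lift of $\boldsymbol\theta$, and $\lambda$ is the spectral gap of $\mathcal H$. Let $\bar\psi$ be the mean of $\psi$ and put $y=\psi-\bar\psi\mathbf 1$. Multiplying (7) by $-y_k$ and summing gives

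$$\frac\lambda2\|y\|^2\le\frac12\sum_{k,s}\delta_s(k)\phi'(\delta_s(k))=-h\sum_ky_k(\sin\psi_k-\sin\bar\psi)\le h\|y\|^2 .$$

Thus $h\ge\lambda/2$ if $y\ne0$. If $y=0$, then $h=N\ge\lambda/2$. ∎

**Corollary 1.** A circulant graph has a trap in each of the following cases.

(a) $S=\{\pm1,\dots,\pm a\}$, with $a\ge1$ and $N\ge223a$.

(b) Each agent misses only the $\bar d\ge2$ agents farthest from it around the ring, and $N\ge160\,\bar d^{\,3/2}$.

(c) $\bar d\ge1$ and $n>(160\sqrt{\bar d})^{\lceil\bar d/2\rceil}$.

In particular, for large $N$, no circulant graph with connected complement and $\bar d\le3\log N/\log\log N$ is balancing.

*Proof.* (a) Here $\nu=a+1$. The character $\chi(k)=e^{2\pi ik/N}$ gives

$$0<\lambda\le2\pi^2a^2(a+1)/N^2\le\nu/2500.$$

(b) Here $|s-N/2|\le(\bar d-1)/2$ for $s\in S$. The character $\chi(k)=e^{4\pi ik/N}$ gives $0<\lambda\le2\pi^2\bar d^{\,3}/N^2\le1/1250$.

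(c) Divide the unit circle into $Q=\lfloor160\sqrt{\bar d}\rfloor$ equal arcs. Choose one representative of each of the $\lceil\bar d/2\rceil$ pairs $\pm s$ in $S$. By the pigeonhole principle, two of the $n$ characters of $\Gamma$ map every representative into the same arc. Their quotient extends to a character of $\mathbb Z_N$ with $0<\lambda\le2\pi^2\bar d/Q^2\le1/1250$.

The last statement is (c) with $n=N$. ∎

*Example 1.* Take $N=223$ and $S=\{\pm1\}$. The graph is connected and circulant, and each agent hears 220 of the other 222. By Lemma 1, both (1) and (2) fail to balance from an open set of initial conditions. The convergence statements in Theorems 1 and 3 of [1] therefore do not hold for all connected circulant graphs, even if a null set of initial conditions is excluded.

**Remark 1.** On a dense graph the imbalance is always small: every weakly stable point of $F$ has $|p_\theta|\le(\bar d+1)/N$. To see this, let $M=-h<0$ and choose $k$ with $\cos\theta_k<0$. Weak stability in $\theta_k$ says that the headings of the neighbors of $k$ sum to $-\beta z_k$, with $\beta\ge0$. Then $M+\beta z_k$ is a sum of $\bar d+1$ unit vectors, and its modulus is at least $h$.

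## IV. Complements With Many Components

Corollary 1(c) settles the case of large components. We now fix a connected graph $\mathcal H_0$ on $n$ vertices with maximum degree $\bar d$, not necessarily circulant. Let $\mathcal G_m$ be the complement of $m$ disjoint copies of $\mathcal H_0$.

For $\vartheta\in\mathbb T^n$, put

$$E=\sum_{\{k,l\}\in\mathcal H_0}\big(1-\cos(\vartheta_k-\vartheta_l)\big),\qquad X=\sum_k\cos\vartheta_k,\qquad I_h=E-hX .$$

Thus $I_h$ is the energy of attractive coupling on $\mathcal H_0$ in a uniform field $h$. Define

$$\mu(\mathcal H_0)=\inf\{X(\vartheta):\ h>0,\ \vartheta\text{ is weakly stable for }I_h\}.$$

**Lemma 5.** If $h>0$ and $\vartheta$ is weakly stable for $I_h$, then

$$\sum_k\sin\vartheta_k=0,\qquad X\ge\Big(\frac h{h+2\bar d}\Big)^3>0.$$

Hence $\mu\ge0$. If $\mu=0$, there is a sequence of such pairs with $h\to0$ and with $\vartheta$ converging to a balanced weakly stable point of $E$.

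*Proof.* The critical point equations are

$$h\sin\vartheta_k=\sum_{l\sim k}\sin(\vartheta_l-\vartheta_k).$$

Summing them gives the first claim. With $c=\max_k|\cos\vartheta_k|$, they also give $h|\sin\vartheta_k|\le2\bar dc$, and hence $h\le(h+2\bar d)c$.

The Hessian $A$ satisfies $0\preceq A\preceq(h+2\bar d)I$ and $A\mathbf 1=h(\cos\vartheta_k)_k$. Therefore

$$h^2c^2\le\|A\mathbf 1\|^2\le(h+2\bar d)\,\mathbf 1^TA\mathbf 1=(h+2\bar d)hX.$$

This proves the bound on $X$. The last claim follows by compactness. ∎

**Theorem 2.** Let $\mathcal H_0$ be a connected graph on $n$ vertices.

(a) If $\mu(\mathcal H_0)>0$, then $\mathcal G_m$ is balancing for all $m\ge2+n/\mu$. In particular, $\mu>0$ if $E$ has no balanced weakly stable point.

(b) If $\mu(\mathcal H_0)=0$, then for all sufficiently large $m$, $\mathcal G_m$ is not balancing.

(c) If $E$ has a balanced critical point $\vartheta^*$ whose Hessian is positive definite on $\mathbf 1^\perp$, then $\mathcal G_m$ has a trap for all sufficiently large $m$.

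*Proof.* Suppose that $M=-h$. By (3) and (4), $\boldsymbol\theta$ is critical for $F$ exactly when its restriction to each component is critical for $I_h$. If $A_b$ is the Hessian of $I_h$ on component $b$, then the Hessian of $F$ is

$$\sum_b(v^b)^TA_bv^b+\Big|\sum_kv_kz_k\Big|^2.\tag{12}$$

(a) Let $\boldsymbol\theta$ be weakly stable with $h>0$. The last term of (12) has rank at most two, so at most two of the $A_b$ fail to be positive semidefinite.

The headings on component $b$ sum to a real number $X_b$. Suppose that $X_b,X_c<0$ for two components. Take $v$ equal to $X_c$ on $b$, to $-X_b$ on $c$, and to zero elsewhere. Then (12) equals $hX_bX_c(X_b+X_c)<0$, which is impossible.

So $m-2$ components have $X_b\ge\mu$, and the remaining two contribute at least $-n$. This gives $-h\ge(m-2)\mu-n\ge0$, a contradiction. The second statement follows from Lemma 5.

(b) Here $n\ge2$, since a single vertex has $\mu=1$. By the Tarski–Seidenberg theorem, the set of pairs $(h,X)$ that occur in the definition of $\mu$ is semialgebraic. By Lemma 5, its closure contains $(0,0)$.

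The curve selection lemma [19, Theorem 2.5.5] states that any point in the closure of a semialgebraic set is the limit of a continuous path in the set. Let $(h(t),X(t))$, $0<t\le1$, be such a path tending to $(0,0)$ as $t\to0$. Shorten it so that $h(t)$ stays below the spectral gap of $\mathcal H_0$.

If $(m-1)X(1)\ge n$, then $(m-1)X(t)+h(t)=n$ for some $t$. Put every agent of the first component at heading $\pi$. On each other component, use a weakly stable point corresponding to $(h(t),X(t))$. Then $M=-h(t)\ne0$, so this is an unbalanced critical point of $F$.

The form (12) is unchanged when a constant is added to $v$, so we may assume that $v^1$ has mean zero. The matrix $A_1$ is the Laplacian of $\mathcal H_0$ minus $h(t)I$. Every term of (12) is therefore nonnegative.

(c) Let $U_1$ and $U_2$ be small compact rotation-invariant neighborhoods of the rotation orbits of $0$ and $\vartheta^*$. Choose them so that these orbits are the only critical points and the only minimizers of $E$ in them. On their boundaries, $E$ exceeds its respective minimum by at least some $\beta>0$. We minimize $F$ on $U_1\times U_2^{m-1}$.

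Changing one coordinate of $\vartheta^*$ by $O(1/m)$ and rotating gives an arrangement whose headings sum to $n/(m-1)$. Use it on $m-1$ components, and put the first component at heading $\pi$. This competitor has $M=0$ and

$$F=(m-1)E(\vartheta^*)+O(1/m).$$

For large $m$, all minimizers are therefore interior. At a balanced minimizer, each component would be critical for $E$, which forces $|M|=n$. So no minimizer is balanced, and the minimizers form a trap. ∎

**Remark 2.** Up to degenerate equilibria, and for large $m$, repulsion along the existing links guarantees balancing exactly when attraction along the missing links cannot hold a component in balance.

## V. Circulant Graphs With Few Missing Links

**Lemma 6.** Let $\mathcal H_0$ be a complete graph or the cycle $C_4$, and let $h>0$. The only weakly stable point of $I_h$ is $\vartheta=0$. Hence $\mu(\mathcal H_0)=n$.

*Proof.* Write $z_k=e^{i\vartheta_k}$. For a complete graph, put $a=h+\sum_lz_l$. Weak stability in $\vartheta_k$ gives $\langle iz_k,a\rangle=0$ and $\langle z_k,a\rangle\ge1$. So all $z_k$ are equal, and Lemma 5 gives $z_k=1$.

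For $C_4$, put $a=h+z_2+z_4$. For $k=1,3$ we have $a=A_{kk}z_k$, where $A\succeq0$ is the Hessian. If $a=0$, then rows 1 and 3 of $A$ vanish, so $z_1$ and $z_3$ are orthogonal to $z_2$ and $z_4$. It follows that $z_2=z_4=-1$ and $X=-2$, contrary to Lemma 5.

Hence $z_1=z_3=a/|a|$, and likewise $z_2=z_4$. Lemma 5 then gives $z_2=\bar z_1$. Finally, $h+2\bar z_1$ is a positive multiple of $z_1$ only if $z_1$ is real, and $X>0$ gives $z_1=1$. ∎

**Lemma 7.** Every connected circulant graph of degree three on at most eight vertices has $\mu>0$.

*Proof.* These graphs are $K_4$, $K_{3,3}$, the triangular prism, and the graph on $\mathbb Z_8$ with offsets $\pm1,4$. Their second largest adjacency eigenvalues are $\beta=-1,0,1,1$, respectively.

Let $\vartheta^*$ be a balanced weakly stable point of $E$, and let $c_e$ be the cosine of the phase difference on edge $e$. As in [20], testing the Hessian on $\cos\vartheta^*$ and $\sin\vartheta^*$ gives $\sum c_e\ge\sum c_e^2$.

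At each vertex, three sines sum to zero, so their squares sum to at most $2$. Hence $\sum c_e^2\ge n/2$. Since $z=e^{i\vartheta^*}$ is orthogonal to $\mathbf 1$, we obtain

$$\beta n/2\ \ge\ \sum c_e\ \ge\ \sum c_e^2\ \ge\ n/2 .$$

This excludes the first two graphs. For the other two, equality holds throughout, and $z$ is an eigenvector with eigenvalue $1$. On the prism, $z$ is then constant on one triangle and opposite on the other. This gives $\sum c_e=3\ne9=\sum c_e^2$. By Lemma 5, the first three graphs have $\mu>0$.

On $\mathbb Z_8$, the eigenvector satisfies $z_{k+2}=-z_k$. The four edges of offset $4$ thus have $c_e=1$, and $\sum c_e^2=4$ forces $c_e=0$ on all other edges. The Hessian of $E$ at $\vartheta^*$ is therefore $\sum_{k=0}^3(v_k-v_{k+4})^2$.

Suppose that $\mu=0$, and take a sequence $(\vartheta,h)\to(\vartheta^*,0)$ from Lemma 5. Put $v_k=\vartheta_{k+4}-\vartheta_k$, using lifts that tend to zero. Both $\vartheta$ and its translate $\vartheta+v$ are critical for $I_h$, and $v_{k+4}=-v_k$. Hence

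$$0=\int_0^1v^T\nabla^2I_h(\vartheta+tv)\,v\,dt=(2+o(1))\|v\|^2 .$$

So $\vartheta$ eventually has period four. On such arrangements, $I_h$ is twice the corresponding function for $C_4$. Lemma 6 gives $\vartheta=0$, which contradicts $X\to0$. ∎

**Theorem 3.** For every $\bar d\ge0$ there are a finite set $\mathcal B_{\bar d}$ of connected circulant graphs and a number $N_0(\bar d)$ with the following property. A circulant graph of degree $N-1-\bar d$ on $N\ge N_0(\bar d)$ vertices is balancing if and only if the component $\mathcal H_0$ of its complement belongs to $\mathcal B_{\bar d}$.

For $\bar d\le3$, this condition is equivalent to

$$n\le2^{\bar d},$$

and the graphs with $N\ge N_0(\bar d)$ that violate it have a trap. One may take $N_0(0)=N_0(1)=5$.

*Proof.* If $\bar d\le1$, then $\mathcal H_0$ is $K_1$ or $K_2$. By Lemma 6 and Theorem 2(a), the graph is balancing for $m\ge3$, and hence for $N\ge5$.

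Let $\bar d\ge2$ and $n_0=(160\sqrt{\bar d})^{\lceil\bar d/2\rceil}$. Let $\mathcal B_{\bar d}$ consist of the connected circulant graphs of degree $\bar d$ with $n\le n_0$ and $\mu>0$. If $n>n_0$, Corollary 1(c) gives a trap. Only finitely many $\mathcal H_0$ have $n\le n_0$, and for these $m=N/n$ is large when $N$ is large. Theorem 2(a) and (b) then prove the first statement.

Now let $\bar d\in\{2,3\}$. If $n\le2^{\bar d}$, Lemmas 6 and 7 give $\mu>0$. If $n>2^{\bar d}$, we use the familiar twisted states (see [21] for degree three).

- For $\bar d=2$, the graph $\mathcal H_0$ is a cycle with $n\ge5$. Take $\vartheta^*_k=2\pi k/n$.
- For $\bar d=3$, the graph $\mathcal H_0$ has offsets $\pm s,n/2$ in $\mathbb Z_n$, with $n\ge10$. The element $s$ generates the quotient of $\mathbb Z_n$ by $\{0,n/2\}$. Take $e^{i\vartheta^*}$ to be the character that sends $n/2$ to $1$ and $s$ to $e^{4\pi i/n}$.

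In both cases $\vartheta^*$ is balanced and critical, and all edge cosines are positive. Theorem 2(c) gives a trap for large $m$, so $\mu=0$ by Theorem 2(a). Enlarging $N_0$ to cover the finitely many cases with $n\le n_0$ completes the proof. ∎

*Example 2.* For large $N$, the only balancing circulant graphs of degree $N-3$ are those with $S=\{\pm N/3\}$ or $S=\{\pm N/4\}$. If $N$ is a large prime, there are none. Thus, for large $N$, degree at least $N-2$ guarantees balancing on a circulant graph, and degree $N-3$ does not.

## VI. Conclusions

Unlike synchronization, almost global balancing is not guaranteed by any link density below one, even on circulant graphs. A Laplacian eigenvalue slightly below $N$ produces stable formations whose centroid keeps moving, under both second-order laws of [1]. For a fixed number of missing links per agent and large $N$, only finitely many component types of the complement give a balancing graph. These types have been listed for up to three missing links.

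The constant $2500$ has not been optimized, and the numbers $N_0(\bar d)$ for $\bar d\ge2$ are not explicit. We have not estimated the size of the unbalanced basins, and the almost global convergence statement is proved only for law (1). Sparse circulant graphs are not covered, and their classification is a natural next problem.
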